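# Gentlest ascent with random reflectors: global convergence on compact manifolds, and a dimension-free bound when the energy determines the Hessian spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized gentlest ascent dynamics seeks a saddle point by reflecting the negative gradient along an estimate of the $k$ lowest modes of the Hessian. We study the Euler iteration in which this estimate is rebuilt at every step from a random subspace, by finitely many subspace iterations or by a finite stretch of the Oja flow. On a compact connected manifold, for a Morse function that has an index-$k$ saddle point and satisfies a generic eigenvalue condition, the iteration converges almost surely to such a point from every noncritical start, given enough inner iterations and a small step. The main result concerns energies on a high-dimensional sphere that have bounded derivatives and whose Hessian eigenvalue distribution is nearly determined by the energy, moving down fast enough as the energy rises. For suitable $k$ proportional to the dimension, the mean iteration is nearly a gradient method. From every noncritical start it reaches, with high probability, approximate saddle points of a specified index fraction, in a number of steps independent of the dimension. This covers the pure spherical $p$-spin glasses and every index fraction in $(0,1)$, with one subspace iteration per step.

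**Key words.** gentlest ascent dynamics, high-index saddle point, random reflector, subspace iteration, global convergence, spin glass

**MSC codes.** 65K10, 37N30, 60B20, 82D30

## 1. Introduction

The energy landscape of a complex system is organized by its saddle points. A minimum can be found from anywhere because the energy itself measures progress. A search for saddle points has no such measure, and in a landscape with exponentially many critical points a good initial guess is rarely available.

The gentlest ascent dynamics (GAD) of E and Zhou [9] and its high-index versions [5, 22] move according to

$$\dot x=-W\nabla f(x),\qquad W=I-2P, \tag{1.1}$$

where $P$ projects onto an estimate of the eigenspace of the $k$ leftmost eigenvalues of $\nabla^2f(x)$. Chu and Lin [5] obtain $P$ from the Oja flow, from a double bracket flow, or from subspace iteration, and prove local stability. They leave the global dynamics open. They also suggest that finitely many subspace iterations might be enough [5, section 3.3].

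Recent convergence theorems for the coupled dynamics [19], for stochastic eigenvector searches [18], and for a second-order variant [8] are local as well. The crossover dynamics of [20] gains nonlocal reach by first following gradient trajectories, and [13] uses interacting particles for index 1. Levitt and Ortner [14] showed that the deterministic GAD can be trapped away from all saddle points.

We make one change to the schemes of [5]: at each step the subspace estimate starts afresh from a uniformly random subspace. No noise is added to the position. We prove three things about this iteration.

1. On a compact connected manifold it converges almost surely to an exact index-$k$ saddle point from every noncritical start (Theorem 4.1). The energy may be any Morse function that has such a point and satisfies a generic gap condition. The parameters depend on the energy, and no rate is given.

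2. Suppose that $f$ is defined on a high-dimensional sphere and that the distribution of its Hessian eigenvalues is a decreasing function of the energy, in the sense of Definition 2.1. For admissible parameters with $k$ proportional to $n$, the iteration then has a merit function. It reaches and stays among points with small gradient and nearly the specified index fraction, in a number of steps independent of $n$ (Theorem 4.5). This is the main result. It requires neither a spectral gap nor a random energy.

3. The pure $p$-spin glass satisfies this hypothesis with high probability. Every index fraction in $(0,1)$ is reached with a single subspace iteration per step (Corollary 5.2).

A relation between index and energy is familiar from supercooled liquids [1] and Gaussian fields [2, 4]. Our point is that a uniform relation of this kind supplies the missing measure of progress. The closest dynamical theorem is due to Sellke [17], who proved that low-temperature Langevin dynamics reaches the threshold energy of the pure $p$-spin model in dimension-free time. That corresponds to index fraction zero, where the energy is the merit function. Approximate critical points of spin glasses have also been constructed by message passing [11]. To our knowledge, no published result bounds the number of steps that a reflector method needs from an arbitrary start on such a landscape.

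Section 2 derives the merit function, and section 3 analyzes the random reflector. Section 4 contains the convergence proofs. Section 5 treats spin glasses.

## 2. Basic mechanism

Let $f$ be smooth on an $n$-dimensional Riemannian manifold. Write $g=\nabla f$ and $H=\nabla^2f$, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H$. The number of negative eigenvalues is $\operatorname{ind}(x)$. We use $|\cdot|$ for vectors, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

Consider (1.1) with the exact eigenspace. The angle criterion [5, (3.13)] rests on the identity $\dot f=-\langle g,Wg\rangle$, which can have either sign. If $\lambda_k<\sigma<\lambda_{k+1}$, then $W=\operatorname{sign}(H-\sigma)$, and the same quantity appears in

$$\frac{d}{dt}\frac{|g|^2}{2}=-\langle g,|H-\sigma|\,g\rangle+\sigma\dot f .$$

When $\sigma$ can be chosen as a function of the energy alone, the last term is a total derivative. We are led to

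$$V(x)=\frac12|g|^2-\int_{E_*}^{f(x)}\sigma(E)\,dE,\qquad v:=\nabla V=(H-\sigma(f))g, \tag{2.1}$$

and (1.1) becomes the gradient system $\dot x=-|H-\sigma|^{-1}\nabla V$. For $\sigma=0$ this is the Lyapunov function used in [14] on regions of constant index. An energy-dependent $\sigma$ lets the index vary along the trajectory. The pair $(f,|g|^2)$ has also been used to bound Langevin dynamics [3].

The following class of energies provides such a function $\sigma$ approximately.

**Definition 2.1.** A *spectral law* consists of a number $L$, a compact interval $\mathcal I$, a probability measure $\nu$ on $[-1,1]$ whose density is continuous and is positive on $(-1,1)$, and a smooth map $\Lambda:[-1,1]\times\mathcal I\to[-L,L]$ with

$$\partial_s\Lambda(s,E)>0,\qquad \partial_E\Lambda(s,E)<-1 .$$

Let $\nu_E$ be the image of $\nu$ under $\Lambda(\cdot,E)$. A function $f$ on the unit sphere $S^n\subset\mathbb R^{n+1}$ *obeys the law with tolerance $\delta$* if:

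- **(A1)** $f$ takes values in $\mathcal I$ and is the restriction of a smooth function whose derivatives of orders one to four have operator norm at most $L/2$ on $S^n$;
- **(A2)** for every $x\in S^n$ and every 1-Lipschitz function $\psi$,
$$\Big|\frac1n\operatorname{tr}\psi(H(x))-\int\psi\,d\nu_{f(x)}\Big|\le\delta .$$

Traces are taken over the tangent space, and (A1) gives $\|H\|\le L$. The number $1$ in the condition on $\partial_E\Lambda$ is the curvature of the sphere.

Two difficulties remain. There is no spectral gap, so $|H-\sigma|^{-1}$ is not bounded. Also, $V$ is stationary wherever $g$ is an eigenvector of $H$ for the eigenvalue $\sigma$, and such points need not be critical for $f$. The mean of a random reflector removes the first difficulty, and its fluctuation removes the second.

## 3. Random reflectors

### 3.1. The iteration

Let $1\le k\le n-1$ and freeze $x$. In time $\beta$, the Oja flow and the double bracket flow carry a $k$-plane $\mathcal U$ to $e^{-\beta H}\mathcal U$ [5, Lemmas 3.3 and 3.4]. In $m$ steps, subspace iteration with a shift $\mu>\lambda_n$ carries it to $(\mu-H)^m\mathcal U$. Both results have the form $A\mathcal U$ with $A=e^{-b(H,f)}$, where

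$$b(\lambda,E)=\beta\lambda\qquad\text{or}\qquad b(\lambda,E)=-m\log(\mu(E)-\lambda). \tag{3.1}$$

We call any smooth $b$ with $\partial_\lambda b>0$ a *filter*. Given a step size $h$, the iteration is

$$\begin{cases}\mathcal U_j=\text{a fresh, uniformly distributed $k$-plane in the tangent space at }x_j,\\ P_j=\text{the orthogonal projector onto }A(x_j)\,\mathcal U_j,\\ x_{j+1}=\exp_{x_j}\big(-hW_j\,g(x_j)\big),\qquad W_j=I-2P_j .\end{cases} \tag{3.2}$$

A subscript $j$ denotes evaluation at $x_j$. Each step has length $h|g_j|$. Hence, if $\|H\|\le L$,

$$(1-Lh)|g_j|\le|g_{j+1}|\le(1+Lh)|g_j|. \tag{3.3}$$

**Lemma 3.1.** *The mean $\mathbb EP$ is diagonal in every orthonormal eigenbasis of $A$. For $g\ne0$, the support of $Wg$ is the whole sphere of radius $|g|$.*

*Proof.* Changing the sign of a basis vector commutes with $A$ and preserves the law of $\mathcal U$. It therefore preserves the law of $P$, which proves the first claim.

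The map $\mathcal U\mapsto A\mathcal U$ is a homeomorphism of the Grassmann manifold, so $P$ has full support. If $|u|=|g|$, then $g-u\perp g+u$. Some $k$-plane contains $g-u$ and is orthogonal to $g+u$, and its reflector sends $g$ to $u$. ∎

### 3.2. Mean and fluctuation

Part 1 of the next lemma is a version of the formula for expected random projections in [7]. We include a proof because we need it for all ratios $k/n\in(0,1)$.

**Lemma 3.2.** *Let $A$ be a symmetric $n\times n$ matrix with spectrum in $[1/a,a]$, and let $\alpha_0\le k/n\le1-\alpha_0$ with $\alpha_0>0$. For large $n$ the following hold, with constants depending only on $a$ and $\alpha_0$.*

1. *For every $t>0$, the matrix $\Phi=tA^2(I+tA^2)^{-1}$ satisfies*
$$\|\mathbb EP-\Phi\|\le C\big(n^{-1/2}+|\operatorname{tr}\Phi-k|/n\big).$$
2. *Let $u,g$ be unit vectors, let $\|N\|\le1$, and let $\tau>0$. Each of the inequalities*
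$$|\langle u,(P-\mathbb EP)g\rangle|\le\tau,\qquad |N(P-\mathbb EP)g|\ge\frac{c\|N\|_F-C}{\sqrt n}-\tau$$
*holds with probability at least $1-2e^{-cn\tau^2}$.*

*Proof.* Take $A=\operatorname{diag}(a_i)$. Let $\mathcal U$ be the range of an $n\times k$ standard Gaussian matrix with rows $\omega_i^\top$. Put $S=\sum_ia_i^2\omega_i\omega_i^\top$, and let $S_i$ and $S_{il}$ be this sum with the indicated terms omitted.

*The mean.* The Sherman–Morrison formula gives

$$P_{ii}=\varphi_i(q_i),\qquad q_i=\omega_i^\top S_i^{-1}\omega_i,\qquad \varphi_i(q)=\frac{a_i^2q}{1+a_i^2q}.$$

A $k\times k$ standard Wishart matrix $\mathcal W$ with $d>k+3$ degrees of freedom satisfies [16]

$$\mathbb E\operatorname{tr}\mathcal W^{-2}=\frac{k(d-1)}{(d-k)(d-k-1)(d-k-3)}.$$

Since $S_i\succeq a^{-2}\mathcal W$ with $d=n-1$, we have $\mathbb E\operatorname{tr}S_i^{-2}\le C/n$. Given $S_i$, the variable $q_i$ has mean $\operatorname{tr}S_i^{-1}$ and variance $2\operatorname{tr}S_i^{-2}$. Moreover $q:=\operatorname{tr}S^{-1}$ differs from $\operatorname{tr}S_i^{-1}$ by at most $\|S_i^{-1}\|$. Thus $\mathbb E|P_{ii}-\varphi_i(q)|\le Cn^{-1/2}$.

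The $n$ numbers $\varphi_i(q)-\varphi_i(t)$ have the same sign and are comparable up to a constant. Since $\sum_lP_{ll}=k$,

$$|\varphi_i(q)-\varphi_i(t)|\le\frac Cn\Big(\sum_l|\varphi_l(q)-P_{ll}|+|k-\operatorname{tr}\Phi|\Big).$$

Taking expectations and using Lemma 3.1 proves part 1.

*Concentration.* We may also take $P$ to be the projector onto the range of $Y=AO_k$, where $O_k$ consists of the first $k$ columns of a Haar matrix $O\in SO(n)$. For two such matrices,

$$P-P'=(I-P')P-P'(I-P),\qquad (I-P')P=(I-P')(Y-Y')Y^+ .$$

Hence $\|P-P'\|\le2a^2\|O-O'\|$. A function on $SO(n)$ that is 1-Lipschitz in the Frobenius norm deviates from its mean by $\tau$ with probability at most $2e^{-(n-2)\tau^2/24}$ [15, Theorem 5.17]. This proves the first inequality of part 2. It also shows that $X=|N(P-\mathbb EP)g|$ is concentrated, with variance at most $C/n$. It remains to prove that $\mathbb EX^2\ge c(\|N\|_F^2-2)/n$.

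*The second moment.* For $i\ne l$, the corresponding $2\times2$ block of $P$ is $I-(I+Q)^{-1}$, where $Q$ is the Gram matrix of $a_i\omega_i$ and $a_l\omega_l$ in the inner product $S_{il}^{-1}$. Thus $P_{il}=Q_{12}/\det(I+Q)$.

The singular values of a $d\times k$ standard Gaussian matrix lie within $\sqrt k+\tau$ of $\sqrt d$ with probability at least $1-2e^{-\tau^2/2}$ [6]. So, with probability tending to one, the spectrum of $S_{il}$ and the numbers $|\omega_i|^2,|\omega_l|^2$ lie in $[cn,Cn]$, and then $\det(I+Q)\le C$. Given such $S_{il}$ and $\omega_i$, the entry $Q_{12}$ is a centered Gaussian of variance at least $c/n$. Therefore $\mathbb EP_{il}^2\ge c/n$.

By sign symmetry, the entries $P_{il}$ with $i<l$ are centered and are uncorrelated with each other and with the diagonal. For any vector $u$ it follows that

$$\operatorname{Var}\langle u,Pg\rangle\ge\frac cn\sum_{i<l}(u_ig_l+u_lg_i)^2\ge\frac cn\Big(|u|^2-2\sum_iu_i^2g_i^2\Big).$$

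Summing over the rows $u$ of $N$ gives the required bound. ∎

### 3.3. The mean step as a gradient step

Fix a spectral law, a filter $b$ on $[-L,L]\times\mathcal I$, and $\alpha\in(0,1)$. Call $(b,\alpha)$ *admissible* if the equation

$$\int\tanh\big(b(\lambda,E)-b(\sigma,E)\big)\,d\nu_E(\lambda)=1-2\alpha \tag{3.4}$$

has a solution $\sigma(E)\in(\Lambda(-1,E),\Lambda(1,E))$ for every $E\in\mathcal I$, with $\sigma'<0$ and with $\sigma(E_*)=0$ for some $E_*\in\mathcal I$. The solution is unique, and it is smooth by the implicit function theorem. The *target index fraction* is

$$\theta=\nu_{E_*}\big((-\infty,0)\big).$$

Filters of the form $b=\beta\chi(\lambda)$ with $\chi'>0$ include both choices in (3.1) when the shift is constant.

**Lemma 3.3.** *Let $s_\alpha$ be the $\alpha$-quantile of $\nu$, and suppose that $\Lambda(s_\alpha,\cdot)$ vanishes at an interior point of $\mathcal I$. Then $(\beta\chi,\alpha)$ is admissible for all large $\beta$, and $\theta\to\alpha$ as $\beta\to\infty$.*

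*Proof.* The left side of (3.4) has negative partial derivatives in $\sigma$ and in $E$. At $\sigma=\Lambda(s,E)$ it tends to $1-2\nu([-1,s])$, uniformly in $E$. So for large $\beta$ there is a solution $\sigma(E)=\Lambda(s(E),E)$, with $\sigma'<0$ and $s(E)\to s_\alpha$ uniformly. It changes sign because $\Lambda(s_\alpha,\cdot)$ does. Finally, $\theta=\nu([-1,s(E_*)])$. ∎

In the rest of this subsection and in sections 4.2 and 4.3, we assume that $(b,\alpha)$ is admissible and that

$$f\text{ obeys the law with tolerance }h,\qquad n\ge h^{-2},\qquad |k/n-\alpha|\le h. \tag{3.5}$$

Positive constants $c,C$ depend only on the law and on $(b,\alpha)$, and $h$ is sufficiently small in terms of these data. Operators on a tangent space are extended by zero on the normal line.

Define $V$ and $v$ by (2.1). Since $\sigma'<0$ and $\sigma(E_*)=0$,

$$V\asymp|g|^2+(f-E_*)^2\asymp|g|^2+\sigma(f)^2,\qquad |v|\le C|g|\le C. \tag{3.6}$$

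The function

$$\phi(\lambda,E)=\frac{\tanh\big(b(\lambda,E)-b(\sigma(E),E)\big)}{\lambda-\sigma(E)}$$

is smooth and positive. Hence $M(x)=\phi(H(x),f(x))$ satisfies $cI\preceq M\preceq CI$ on the tangent space. It is also $C$-Lipschitz in $x$ in the operator norm. To see this, extend $\phi$ smoothly with compact support, write it as a Fourier integral in $\lambda$, and use $\|e^{itH}-e^{itH'}\|\le|t|\,\|H-H'\|$.

Apply Lemma 3.2 with $t=e^{2b(\sigma(f),f)}$. Then $I-2\Phi=M(H-\sigma(f))$. By (A2), (3.4), and (3.5), we have $|\operatorname{tr}\Phi-k|\le Chn$. Consequently

$$Wg=Mv+\xi, \tag{3.7}$$

where, for any fixed vector $u$ and any fixed linear map $N$ on the tangent space, each of the bounds

$$|\langle u,\xi\rangle|\le Ch|u||g|,\qquad |N\xi|\ge\Big(\frac{c\|N\|_F}{\sqrt n}-Ch\|N\|\Big)|g| \tag{3.8}$$

holds with probability at least $1-2e^{-cnh^2}$. Stopping the inner iteration early has replaced the unbounded operator $|H-\sigma|^{-1}$ of section 2 by $M$.

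## 4. Convergence analysis

### 4.1. General Morse functions

We begin with a qualitative result that needs no spectral law.

**Theorem 4.1.** *Let $f$ be a smooth Morse function on a compact connected $n$-dimensional Riemannian manifold without boundary, and let $1\le k\le n-1$. Assume that $f$ has a critical point of index $k$, and that $\lambda_k<\lambda_{k+1}$ at every critical point. Let $b=\beta\chi(\lambda)$ with $\chi'>0$. For every sufficiently large $\beta$ there is $h_0>0$ such that, for $0<h\le h_0$ and every noncritical $x_0$, the iteration (3.2) converges almost surely to an index-$k$ saddle point.*

*Proof.* At a critical point, the matrix $S=-(\mathbb EW)H$ is symmetric by Lemma 3.1. As $\beta\to\infty$, the gap assumption makes $P$ converge almost surely to the projector onto the $k$ leftmost modes. Fix $\beta$ so large that $S$ is negative definite at the critical points of index $k$ and has a positive eigenvalue at all the others. Constants in this proof may depend on $f$ and $\beta$.

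In normal coordinates at a critical point, one step has the form

$$y\mapsto y+he+o(|y|),\qquad e=-WHy,\qquad \mathbb Ee=Sy, \tag{4.1}$$

uniformly in the random subspace. Here $W$ and $H$ are taken at the critical point.

*Points of index $k$ attract.* For small $h$, one step multiplies $|y|^2$ in conditional mean by at most $1-ch$, inside some ball. The process $|y_j|^2$ stopped on exit is a supermartingale. From the concentric ball of half the radius, the iteration therefore stays in the ball and converges to its center with probability at least $3/4$. Let $\mathcal B$ be one such open ball of half the radius.

*Other critical points repel.* Let $s_1>0$ be the largest eigenvalue of $S$, let $\Gamma$ be its eigenprojector, and put $u=|\Gamma y|^2/|y|^2$. Consider first the linear step $y'=y+he$ with $|y|=1$. We have

$$\mathbb E\log|y'|^2\ge2hs_1-Ch(1-u)-Ch^2 \tag{4.2}$$

and

$$u'-u=2h\big(\langle\Gamma y,e\rangle-u\langle y,e\rangle\big)+h^2|\Gamma e|^2+O(h^2\sqrt u+h^3).$$

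Now $s_1-\langle y,Sy\rangle\ge c(1-u)$. Also $\mathbb E|\Gamma e|^2\ge c$, by Lemma 3.1 and compactness. Hence

$$\mathbb E(u'-u)\ge chu(1-u)+ch^2-Ch^2u,\qquad (u'-u)^2\le Ch^2(u+h^2).$$

Put $q=u+Rh$ with $R\ge1$. Then $|u'-u|/q\le C\sqrt h$, and the inequality $\log(1+t)\ge t-t^2$ for $|t|\le1/2$ gives

$$\mathbb E\log\frac{q'}q\ge\frac{chu(1-u)+ch^2-Ch^2u}{q}-\frac{Ch^2(u+h^2)}{q^2}.$$

Fix $R$ large and then take $h$ small. For $u\le1/2$ the right side is at least $c(hu+h^2)/q\ge ch/R$. For $u\ge1/2$ it is at least $ch(1-u)-Ch^2$. Together with (4.2), this shows that for a large constant $R'$ the function

$$\mathcal L(y)=\log|y|^2+R'\log q$$

increases in mean by at least $hs_1$ under the linear step, once $h$ is small.

By (4.1), in a small enough ball the true step increases $\mathcal L$ in mean by at least $hs_1/2$, with bounded increments. The iterates never hit the center, by (3.3). If they remained in the ball forever, the martingale law of large numbers would give $\mathcal L\to+\infty$, although $\mathcal L$ is bounded above there. So convergence to this critical point has probability zero.

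*The ball $\mathcal B$ is accessible.* Put $\ell(x)=h|g(x)|$. Take $h$ so small that $\ell$ is $\frac1{10}$-Lipschitz and geodesics of length $3\max\ell$ are minimizing. By Lemma 3.1, the support of one step from a noncritical $x$ is the geodesic sphere of radius $\ell(x)$, which is connected.

Suppose that $\operatorname{dist}(x,z)/\ell(x)\in[1/2,3/2]$. The function $y\mapsto\operatorname{dist}(y,z)-\ell(y)$ is negative at the point of this sphere in the direction of $z$, and positive at the opposite point. So it vanishes somewhere, and $z$ lies in the support of two steps. Applying this observation after a first step shows that the support of three steps contains a neighborhood of $x$.

Let $\pi(x)$ be the probability of ever entering $\mathcal B$. It is lower semicontinuous, since a step depends continuously on its starting point. The set $\{\pi>0\}$ is thus open. By the preceding paragraph it is also closed relative to the set of noncritical points, which is connected. Hence $\pi$ is bounded below by a positive number on every compact set of noncritical points.

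Let $\mathcal E$ be the event of convergence to an index-$k$ saddle point. By Lévy's zero-one law, $\mathbb P_{x_j}(\mathcal E)\to0$ almost surely outside $\mathcal E$. Since $\mathbb P_x(\mathcal E)\ge\frac34\pi(x)$, this forces $g_j\to0$. The iterates then converge to a critical point of another index, which has probability zero. ∎

This proof waits for favorable sequences of reflectors, and the wait may be very long. Under a spectral law we shall see that progress is made at a definite rate.

### 4.2. Stationary points of the merit function

We return to the assumptions (3.5) and put

$$\varepsilon=h^{1/36}.$$

The key observation is that the spectral law can be differentiated. It then controls an average of the third derivatives of $f$, and this rules out spurious local minima of $V$.

**Lemma 4.2.** *If $V(x)\ge\varepsilon^2$, then $K=\nabla^2V(x)$ has at least $c\varepsilon^3n$ eigenvalues below $-c\varepsilon^3$.*

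*Proof.* On the unit sphere the Ricci identity reads $(\nabla_aH)g=(\nabla_gH)a+|g|^2a-\langle a,g\rangle g$. Differentiating $v$ therefore gives

$$K=(H-\sigma)H+\nabla_gH+|g|^2I-(1+\sigma')gg^\top, \tag{4.3}$$

where $\sigma$ and $\sigma'$ are evaluated at $E=f(x)$.

Choose $\kappa>0$ with $\partial_E\Lambda\le-1-\kappa$. By (3.6), $|g|+|\sigma|\ge c\varepsilon$. So $w=c_1\varepsilon$, with $c_1$ a small constant, satisfies $5w^2\le|\sigma|w+\kappa|g|^2$. Consider the interval $[\sigma-2w,\sigma-w]$ if $\sigma\ge0$, and $[\sigma+w,\sigma+2w]$ otherwise. On this interval,

$$\lambda(\lambda-\sigma)-\kappa|g|^2\le-|\sigma|w+4w^2-\kappa|g|^2\le-w^2. \tag{4.4}$$

Let $\psi$ be a smooth function supported in the interval and equal to one on its middle third, with $0\le\psi\le1$ and $|\psi'|\le C/w$. By compactness, $\sigma(E)$ stays a fixed distance from the ends of the support of $\nu_E$. Hence $\int\psi\,d\nu_E\ge cw$.

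Let $\Psi'=\psi$ and $x(t)=\exp_x(tg)$. Let $H_t$ be the matrix of $H(x(t))$ in a parallel frame, and define

$$\Delta(t)=\frac1n\operatorname{tr}\Psi(H_t)-\int\Psi\big(\Lambda(s,f(x(t)))\big)\,d\nu(s).$$

By (A2), $|\Delta|\le h$. The divided-difference formula for derivatives of matrix functions gives

$$\Big|\frac{d^2}{dt^2}\frac1n\operatorname{tr}\Psi(H_t)\Big|\le\|\ddot H_t\|+\|\psi'\|_\infty\|\dot H_t\|^2 .$$

Thus $|\Delta''|\le C/w$ by (A1). Taylor's formula at $t=\sqrt{hw}$ yields $|\Delta'(0)|\le C\sqrt{h/w}$. Written out, this is

$$\frac1n\operatorname{tr}\big(\psi(H)\nabla_gH\big)=|g|^2\int\psi(\Lambda)\,\partial_E\Lambda\,d\nu+O\big(\sqrt{h/w}\big).$$

Multiply (4.3) by $\psi(H)$ and take the normalized trace. Condition (A2) evaluates the first and third terms with error $O(h/w)$. The rank-one term is $O(1/n)$. By (4.4),

$$\frac1n\operatorname{tr}(\psi(H)K)\le\int\psi(\lambda)\big[\lambda(\lambda-\sigma)-\kappa|g|^2\big]d\nu_E+C\sqrt{h/w}\le-cw^3 .$$

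Since $0\preceq\psi(H)\preceq I$, the negative eigenvalues of $K$ sum to at most $-cw^3n$. The lemma follows because $\|K\|\le C$. ∎

### 4.3. Convergence in a dimension-free number of steps

The general plan, in which an iterate either lowers the merit function or stays in a small region until an instability expels it, comes from the analysis of noisy gradient methods [12, 17]. Here the noise is proportional to $|g|$, so small gradients need separate treatment.

Set $\rho=\varepsilon^{15}$ and $T=\varepsilon^{-4}$. We divide the iteration into consecutive blocks. When discussing one block, we label its first point $x_0$ and put

$$\eta=|g_0|+\rho,\qquad r=\rho\eta,\qquad d_j=|x_j-x_0|.$$

The type of the block is the first of the following that applies.

- **(a)** If $V_0<\varepsilon^2$, the block is one step.
- **(b)** If $|g_0|<h^2$, it ends at the first $\ell$ with $|g_\ell|\ge h^2$.
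- **(c)** If $|v_0|\ge r$, it is one step.
- **(d)** Otherwise it ends at the first $\ell$ with $|v_\ell|\ge2r$.

Let $D(x)$ be the derivative of $v:S^n\to\mathbb R^{n+1}$. By (A1) it is bounded and $C$-Lipschitz, and its tangential part is $K$.

Suppose the block is not of type (a). By Lemma 4.2 and the Courant–Fischer theorem, $B=M_0^{1/2}K_0M_0^{1/2}$ has at least $\gamma n$ eigenvalues in $(-\infty,-\gamma]$, where $\gamma=c\varepsilon^3$. Let $\Gamma$ be the corresponding spectral projector, and define

$$z_j=\Gamma M_0^{1/2}v_j,\qquad y_j=(I-hB)z_j,\qquad N_j=\Gamma M_0^{1/2}D_j .$$

Call step $j$ *regular* if (3.8) holds for $u=v_j,\ D_j^\top v_j,\ x_j-x_0,\ N_j^\top y_j$ and for $N=N_j$, whenever these are defined. They are all determined before $\mathcal U_j$ is drawn. Hence

$$\mathbb P(\text{the first $J$ steps are regular})\ge1-10Je^{-cnh^2}. \tag{4.5}$$

The next two lemmas assume that the steps are regular. Each estimate at time $j$ uses only the earlier steps.

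The step vector $-h(M_jv_j+\xi_j)$ has length $h|g_j|$. First-order expansions of $x$, $v$, and $V$ along it have remainders $O(h^2|g_j|^2)$. With (3.6) and (3.8), they give

$$V_{j+1}\le V_j-ch|v_j|^2+Ch^2|g_j|^2, \tag{4.6}$$

$$|v_{j+1}|^2\le(1+Ch)|v_j|^2+Ch^2|g_j|^2, \tag{4.7}$$

$$d_{j+1}^2\le\big(d_j+Ch|v_j|+Ch^2|g_j|\big)^2+h^2|g_j|^2. \tag{4.8}$$

**Lemma 4.3.** *In a block not of type (a), suppose that $d_j\le\varepsilon^{10}$ and $d_j|v_j|\le\varepsilon^{25}|g_j|$. Then*

$$|z_{j+1}|^2\ge(1+\gamma h)|z_j|^2+c\gamma^3h^2|g_j|^2. \tag{4.9}$$

*Proof.* We have $N_0=\Gamma BM_0^{-1/2}$. Hence $N_0M_0v_j=Bz_j$ and $\|N_0\|_F\ge c\gamma^{3/2}\sqrt n$. Since $\|N_j-N_0\|+\|M_j-M_0\|\le Cd_j$, expanding $v_{j+1}$ gives

$$z_{j+1}=y_j-hN_j\xi_j+e_j,\qquad |e_j|\le Chd_j|v_j|+Ch^2|g_j|^2\le Ch\varepsilon^{25}|g_j| .$$

Because $d_j\le\varepsilon^{10}\ll\gamma^{3/2}$, we also have $\|N_j\|_F\ge c\gamma^{3/2}\sqrt n$. Regularity then gives $|N_j\xi_j|\ge c\gamma^{3/2}|g_j|$ and $|\langle y_j,N_j\xi_j\rangle|\le Ch|y_j||g_j|$. Therefore

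$$\begin{aligned}|z_{j+1}|^2&\ge|y_j|^2-Ch\varepsilon^{25}|y_j||g_j|+c\gamma^3h^2|g_j|^2\\&\ge(1-\gamma h/2)|y_j|^2+\big(c\gamma^3h^2-Ch\varepsilon^{50}/\gamma\big)|g_j|^2 .\end{aligned}$$

The two terms in the last bracket have orders $h^2\varepsilon^9$ and $h^2\varepsilon^{11}$, so the first dominates. Finally, $|y_j|\ge(1+\gamma h)|z_j|$. ∎

**Lemma 4.4.**

1. *A block of type (b) with $g_0\neq0$ has at most $h^{-2}\log(1/|g_0|)$ steps, and $|V_j-V_0|\le Ch$ throughout.*
2. *A block of type (c) or (d) has $\ell\le T/h$ steps, and $V_j\le V_0+\varepsilon^2$ throughout. It ends with*
$$V_\ell\le V_0-c\varepsilon^{100}\ell,\qquad |g_\ell|\ge h^2 .$$

*Proof.* *Type (b).* By (3.3), $|g_j|\le2h^2$ throughout the block, so $|z_j|\le Ch^2$. We show by induction that $d_j\le h$. If this holds before time $j$, then Lemma 4.3 applies to the earlier steps and gives

$$\sum_{i<j}(1+\gamma h)^{j-1-i}h^2|g_i|^2\le Ch^4\gamma^{-3}. \tag{4.10}$$

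By the Cauchy–Schwarz inequality, $d_j\le\sum_{i<j}h|g_i|\le Ch^{3/2}\gamma^{-2}\le h$. This completes the induction and bounds the change in $V$. The term $i=0$ of (4.10) gives $(1+\gamma h)^{j-1}\le|g_0|^{-2}$, which bounds the length.

*Type (c).* We have $h|g_0|^2\le h\eta^2=\varepsilon^6r^2$ and $r\ge\rho^2$. So (4.6) gives $V_1\le V_0-chr^2\le V_0-c\varepsilon^{96}$. Also $|g_1|\ge|g_0|/2\ge c|v_0|\ge c\rho^2\ge h^2$.

*Type (d).* For the moment, stop the block at time $\lfloor T/h\rfloor$ if it has not ended, and let $\ell$ be its length. We claim that, for $j\le\ell$,

$$d_j\le CTr,\qquad |g_j-g_0|\le\eta/4. \tag{4.11}$$

If the second bound holds for all $i<j$, then (4.8) gives $d_{i+1}^2\le(d_i+Chr)^2+4h^2\eta^2$ for these $i$. It follows that

$$d_j\le Chrj+2h\eta\sqrt j\le CTr=C\varepsilon^{11}\eta,$$

where we used $\sqrt{hT}\le\rho$. Since $g$ is Lipschitz, (4.11) follows by induction.

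Next we verify the hypotheses of Lemma 4.3 for $j<\ell$. The bound $d_j\le\varepsilon^{10}$ has just been shown. If $|g_0|\ge\rho$, then $|g_j|\ge\eta/4$, and

$$d_j|v_j|\le CTr^2\le CT\rho^2|g_j|.$$

If $|g_0|<\rho$, then $r\le2\rho^2$, and $|v_j|\le C|g_j|$ again gives $d_j|v_j|\le CT\rho^2|g_j|$. As $T\rho^2=\varepsilon^{26}$, the lemma applies in both cases. Since $|g_0|\ge h^2$, it yields

$$C\ge|z_\ell|^2\ge c\gamma^3h^6(1+\gamma h)^{\ell-1}.$$

Thus $\ell\le C\log(1/\varepsilon)/(\gamma h)<\lfloor T/h\rfloor$. The block therefore ends with $|v_\ell|\ge2r$, and $|g_\ell|\ge c\rho^2\ge h^2$.

By (4.11),

$$\sum_{j<\ell}h^2|g_j|^2\le4hT\eta^2=4\varepsilon^2r^2 .$$

Since $|v_\ell|^2-|v_0|^2\ge3r^2$, summing (4.7) gives $\sum_{j<\ell}h|v_j|^2\ge cr^2$. Summing (4.6) now shows that $V_j\le V_0+C\varepsilon^2r^2$ throughout, and that $V_\ell\le V_0-cr^2$. Finally, $r^2\ge\rho^4\ge\varepsilon^{100}\ell$. ∎

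**Theorem 4.5.** *Fix a spectral law and an admissible pair $(b,\alpha)$, with target energy $E_*$ and target index fraction $\theta$. There are positive constants $h_0,c,C$, depending only on these data, with the following property.*

*Let $0<h\le h_0$, $n\ge h^{-2}$, and $|k/n-\alpha|\le h$. Let $f:S^n\to\mathbb R$ obey the law with tolerance $h$. Start (3.2) at any noncritical point $x_0$, and put*

$$j_0=h^{-3}+h^{-2}\log_+\frac1{|\nabla f(x_0)|}.$$

*Then for every $J$, with probability at least $1-10Je^{-cnh^2}$,*

$$|\nabla f(x_j)|+|f(x_j)-E_*|+\Big|\frac{\operatorname{ind}(x_j)}n-\theta\Big|\le Ch^{1/36}\qquad\text{for all }j_0\le j\le J .$$

*Proof.* Work on the event in (4.5). By (3.3), the gradient never vanishes. Blocks of types (b), (c), and (d) end with $|g|\ge h^2$. A block of type (b) can therefore occur only at the very beginning or directly after a block of type (a).

Since $0\le V\le C$, Lemma 4.4 shows that blocks of types (c) and (d) occupy at most $C\varepsilon^{-100}\le h^{-3}$ steps before the first block of type (a). That block thus begins by time $j_0$.

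By (4.6), a block of type (a) ends with $V\le\varepsilon^2+Ch^2$. Before the next block of type (a), there is at most one block of type (b), which adds at most $Ch$, and every other block lowers $V$. Allowing for the excursions within blocks, we obtain $V_j\le3\varepsilon^2$ for $j_0\le j\le J$. The bounds on the gradient and the energy follow from (3.6).

For the index, apply (A2) to piecewise linear approximations of the indicator of $(-\infty,0)$ with ramps of width $\sqrt h$. Since $\nu_E$ has bounded density,

$$\big|\operatorname{ind}(x)/n-\nu_{f(x)}((-\infty,0))\big|\le C\sqrt h .$$

The function $E\mapsto\nu_E((-\infty,0))$ is Lipschitz, which completes the proof. ∎

For a given accuracy, $h$ is a fixed power of that accuracy, and $j_0$ does not involve $n$. The iterates then remain accurate for exponentially many steps in $n$. The cost of one step does grow with $n$. We have not tried to optimize the exponents.

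## 5. Examples

**Example 1.** For $p\ge2$, the pure spherical $p$-spin energy $f$ is the restriction to $S^n$ of

$$F(x)=n^{-1/2}\sum_{i_1,\dots,i_p=0}^{n}a_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},$$

with independent standard Gaussian coefficients. For $p\ge3$, the expected numbers of critical points and of local minima grow exponentially in $n$ [2].

Let $\nu$ have density $\frac2\pi\sqrt{1-s^2}$, and put

$$R=2\sqrt{p(p-1)},\qquad \Lambda(s,E)=Rs-pE .$$

The next lemma is a quantitative form of the uniform control of the Hessian used by Subag [21, Lemma 3].

**Lemma 5.1.** *There are $L,\mathcal I,C$, depending only on $p$, such that for large $n$, with probability at least $1-e^{-n}$, the energy $f$ obeys this law with tolerance $C\sqrt{(\log n)/n}$.*

*Proof.* The multilinear form with coefficients $a_{i_1\dots i_p}$ is a standard Gaussian at each $p$-tuple of unit vectors. A union bound over nets of mesh $1/(2p)$ bounds its operator norm by $C\sqrt n$, with probability at least $1-e^{-2n}$. This gives (A1).

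By homogeneity, $H(x)=G(x)-pf(x)I$, where $G(x)$ is the compression of the Euclidean Hessian of $F$ to the tangent space. For fixed $x$, the matrix $G(x)$ belongs to the Gaussian orthogonal ensemble with off-diagonal variance $p(p-1)/n$. Let $d(x)$ be the Wasserstein-1 distance between its empirical spectral measure and the semicircle law on $[-R,R]$. Condition (A2) is the statement $\sup_xd(x)\le\delta$.

By eigenvalue rigidity [10, Theorem 2.2], with probability tending to one every eigenvalue of $G(x)$ lies within $n^{-1/2}$ of the corresponding semicircle quantile. So the median of $d(x)$ is at most $Cn^{-1/2}$. By the Hoffman–Wielandt inequality, $d(x)$ is a $C/n$-Lipschitz function of the coefficients. Gaussian concentration gives

$$\mathbb P\big(d(x)>Cn^{-1/2}+t\big)\le e^{-cn^2t^2}.$$

On the event (A1), the function $d$ is $C$-Lipschitz in $x$. Take a net of mesh $n^{-1/2}$ with at most $(3\sqrt n)^{n+1}$ points, and let $t$ be a large multiple of $\sqrt{(\log n)/n}$. A union bound finishes the proof. ∎

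Fix any $\theta\in(0,1)$, and let $s_\theta$ be the $\theta$-quantile of $\nu$. Use either the Oja filter with any $\beta>0$, or any number $m\ge1$ of subspace iterations with shift $\mu(E)=\mu_0-pE$. Here $\mu_0$ is fixed so that $\mu>L$ on $\mathcal I$.

With $\sigma(E)=Rs_\theta-pE$, the integral in (3.4) is independent of $E$. The pair $(b,\alpha)$ is therefore admissible, with target $\theta$, for

$$\alpha=\int\frac{d\nu(s)}{1+e^{2\beta R(s-s_\theta)}}\qquad\text{or}\qquad \alpha=\int\Big[1+\Big(\frac{\mu_0-Rs_\theta}{\mu_0-Rs}\Big)^{2m}\Big]^{-1}d\nu(s), \tag{5.1}$$

respectively.

**Corollary 5.2.** *Fix $p\ge2$, $\theta\in(0,1)$, and one of these filters, and let $k=\lfloor\alpha n\rfloor$ with $\alpha$ given by (5.1). For every $\tau\in(0,1)$ there are $h,j_0,c>0$ independent of $n$, with $1/h$ and $j_0$ polynomial in $1/\tau$, such that the following holds for large $n$, with probability at least $1-e^{-n}$ over the coefficients.*

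*For every $x_0$ with $|\nabla f(x_0)|\ge\tau$, the iteration (3.2) satisfies*

$$|\nabla f(x_j)|\le\tau,\qquad \Big|\frac{\operatorname{ind}(x_j)}n-\theta\Big|\le\tau,\qquad \Big|f(x_j)-2\sqrt{\tfrac{p-1}p}\,s_\theta\Big|\le\tau$$

*for all $j_0\le j\le e^{cn}$, with probability at least $1-e^{-cn}$ over the random subspaces.*

*Proof.* Choose $h$ so that the bound in Theorem 4.5 is at most $\tau$. Lemma 5.1 gives (3.5) for large $n$. Take $J=\lfloor e^{cn}\rfloor$ with $c$ small, and note that $E_*=Rs_\theta/p$. ∎

The starting point may depend on the coefficients. For instance, it may lie in the basin of the global minimum. As $\theta$ varies, the target energies fill the open interval between the threshold energies $\pm2\sqrt{(p-1)/p}$. The case $m=1$ confirms the suggestion of [5, section 3.3] for random initial subspaces on these landscapes: one multiplication and one QR factorization per step are enough.

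**Example 2.** Add to $F$ a fixed number of terms $t_i\langle u_i,x\rangle^p$, with unit vectors $u_i$ and bounded $t_i$. This is the spiked tensor landscape. Homogeneity is preserved, and $G(x)$ changes by a matrix of bounded rank and norm. The distance $d(x)$ thus changes by $O(1/n)$. After enlarging $L$ and $\mathcal I$, Corollary 5.2 holds for this energy too.

## 6. Conclusion

A reflector built from a random subspace by an unfinished eigenspace computation is useful because it is inexact. Its fluctuation makes the gentlest ascent iteration globally convergent for the Morse functions of Theorem 4.1. When the energy determines the Hessian spectrum as in Definition 2.1, its mean also turns the iteration into a descent method for the merit function (2.1), and the number of steps no longer depends on the dimension.

The dimension-free theorem gives a small gradient and an approximate index fraction. It does not assert closeness to an exact critical point. Our results do not cover the deterministic flows of [5], nor do we obtain a rate for mixed spin glasses, whose Hessian spectrum is not determined by the energy.
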